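# A convex indicator for ultimate multivariate ruin; capital allocation within a factor of sharp order $\log d/\log\log d$ for Lévy risk processes without upward jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $d\ge3$ business lines whose cumulative gains form a Lévy process with positive finite means and no upward jumps. The dependence between the lines is arbitrary. We define an explicit convex indicator $F$ of the capital allocation and prove that the probability $\psi$ that some line is ever ruined satisfies
$$\frac{F}{1+F}\le\psi\le C\,\frac{\log d}{\log\log d}\,F,$$
where $C$ is an absolute constant. Minimizing $F$ for a fixed total capital therefore minimizes $\psi$ up to a factor of this order. No convex or quasi-convex indicator approximates $\psi$ to a smaller order in all such models. For compound Poisson models, a stochastic mirror algorithm carries out the minimization.

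*Key words and phrases.* Multivariate ruin probability, risk indicators, truncated variation, optimal allocation, stochastic algorithms.

## 1. Introduction

An insurance group holding a capital $u$ has to share it between $d$ dependent lines of business. It chooses a point of
$$\mathcal U_u=\{v\in\mathbb R_+^d:\ v_1+\dots+v_d=u\}.$$
Let $Y_t^k$ be the cumulative gain, premiums minus claims, of the $k$th line at time $t$. The most direct criterion for this choice is the ruin probability
$$\psi(v)=\mathbb P\big(\exists k,\ \exists t\ge0:\ v_k+Y^k_t<0\big).$$

Cénac, Maume-Deschamps and Prieur [3] point out the obstacle, in a finite-horizon setting. The ruin probability is not convex, while the convex cost of ruin of Loisel [14] ignores the dependence. They introduce an indicator which is convex and sensitive to dependence, and minimize it by a mirror algorithm. The resulting allocations are studied in [15]. Recently, Lefèvre and Zuyderhoff [12] proposed another convex criterion, based on the largest deficit among the lines. These works leave a basic question open: can a convex indicator guarantee that the ruin probability itself is nearly minimal?

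Results on the ruin probability cover particular situations. Dependence bounds are given in [2], and allocations are computed numerically for specific models in [5, 8]. In [4], the large-capital limit of the finite-horizon probability is minimized for regularly varying claims. For Brownian gains, $1-\psi$ is log-concave by Prékopa's theorem [17]. Among general methods, the union bound may lose a factor $d$, the convex approximations of [16] are one-sided, and the bicriteria guarantee of [19] multiplies the capital by a constant.

We answer the question for ultimate ruin in Lévy models. Let $\mu_k=\mathbb EY^k_1>0$. For $s\le t$, set
$$w_v(s,t)=\max_{k}\frac{(Y^k_s-Y^k_t-v_k)^+}{\mu_k},\qquad W_v(s,t)=\sup_{s=t_0\le\dots\le t_m=t}\ \sum_{i=1}^m w_v(t_{i-1},t_i),$$
where the supremum runs over all finite partitions. Our indicator is
$$F(v)=\lim_{T\to\infty}\frac{\mathbb E\,W_v(0,T)}{T}.\tag{1.1}$$
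To interpret it, suppose that outside support is paid to all the lines at once, in proportion to their expected gains. Then $W_v(0,T)$ is the least support, counted in years of expected gain, which keeps the drawdown of every line within its capital until time $T$.

For $d=1$, $\mu_1W_v$ is Łochowski's downward truncated variation. Its convexity in $v$ and its link with two-sided reflection are known [7, 13]. The maximum over the lines inside the sum is what makes (1.1) sensitive to dependence.

Suppose that $Y$ is an integrable Lévy process without upward jumps and that $d\ge3$. We prove that for every $v\in\mathbb R_+^d$,
$$\frac{F(v)}{1+F(v)}\ \le\ \psi(v)\ \le\ C\,\frac{\log d}{\log\log d}\,F(v).\tag{1.2}$$
This covers every multivariate Cramér–Lundberg model with positive safety loadings, with or without a Brownian perturbation. It requires no density, no second moment and no large-capital limit. We also show that the order $\log d/\log\log d$ is optimal. The constant $C$ given by the proof is large, and we have not tried to reduce it.

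For discrete time, with i.i.d. periods and constant premiums, we obtain a factor of order $\log d$ at the price of one period of premiums as additional capital. For a finite horizon, a factor $d$ may be unavoidable.

Section 2 contains the convexity of $F$ and the left inequality in (1.2). Section 3 describes the algorithm. The right inequality, which is the main result, is proved in Section 4. Section 5 draws the consequences for capital allocation and gives the examples which show optimality.

## 2. Convexity and first bounds

The following assumption is in force throughout.

**Assumption 1.** $Y$ is a Lévy process in $\mathbb R^d$, $Y_1$ is integrable, and $\mu_k=\mathbb EY^k_1>0$ for every $k$.

Write $F_T(v)=\mathbb EW_v(0,T)/T$. Inequalities and positive parts of vectors are taken coordinatewise.

**Proposition 2.1.** *The limit (1.1) exists in $[0,\infty]$ and is convex on $\mathbb R_+^d$. For every $T>0$,*
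$$F_T(v)\le F(v)\le F_T(v)+\frac1T\max_k\frac{v_k}{\mu_k}.\tag{2.1}$$

*Proof.* The function $v\mapsto W_v(s,t)$ is a supremum of sums of convex functions, so $F_T$ is convex. Let $\delta=\max_k v_k/\mu_k$. Adding one point to a partition lowers its sum by at most $\delta$. Hence, for $r\le s\le t$,
$$W_v(r,s)+W_v(s,t)\le W_v(r,t)\le W_v(r,s)+W_v(s,t)+\delta.\tag{2.2}$$
If $jT\le S<(j+1)T$, it follows that $jTF_T\le SF_S\le(j+1)(TF_T+\delta)$. Thus the lower and upper limits of $F_S$ lie between $F_T$ and $F_T+\delta/T$, for every $T$. This proves all the claims. □

Dividing the $k$th line and its capital by $\mu_k$ changes neither $\psi$ nor $F$. In the next proof and in Section 4 we therefore take $\mu_k=1$ and write $L=-Y$ for the net loss.

**Proposition 2.2.** *For every $v\in\mathbb R^d_+$, $F(v)\le\psi(v)/(1-\psi(v))$.*

*Proof.* We may assume $\psi=\psi(v)<1$. Fix $h>0$ and consider the chain $Q_{j+1}=(Q_j+\eta_{j+1})^+$, where the $\eta_j$ are independent copies of $L_h$. The law $\pi$ of $(\sup_{j\ge0} L^k_{jh})_{k\le d}$ is invariant. The box $\mathcal B=\prod_k[0,v_k]$ satisfies $\pi(\mathcal B)\ge1-\psi$.

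Start the chain from $\pi(\cdot\mid\mathcal B)$. Let $i+\tau_i$ be the time of its $i$th return to $\mathcal B$, with $\tau_0=0$. By Kac's lemma [11], the gaps between returns are stationary with mean at most $1/\pi(\mathcal B)$. Therefore
$$\mathbb E\tau_i\le\frac{i\psi}{1-\psi}.$$

We realize the chain with two sequences $\xi,\xi'$ of copies of $L_h$, all independent of each other and of $Q_0$. The chain uses the next unused term of $\xi$ when it is in $\mathcal B$, and the next unused term of $\xi'$ otherwise. At its $i$th return it has used $i$ terms of $\xi$ and $\tau_i$ terms of $\xi'$. For $i<j$ we thus have
$$\sum_{i<r\le j}\xi_r+\sum_{\tau_i<r\le\tau_j}\xi'_r\le Q_{j+\tau_j}-Q_{i+\tau_i}\le v.$$
Given $(Q_0,\xi)$, each $\tau_i$ is a stopping time for $\xi'$. Put $A_i=h\,\mathbb E(\tau_i\mid Q_0,\xi)$, which is nondecreasing in $i$. Taking conditional expectations and using Wald's identity gives
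$$\max_k\Big(\sum_{i<r\le j}\xi^k_r-v_k\Big)^+\le A_j-A_i.$$

Let $T=mh$. If partitions are restricted to multiples of $h$, the supremum defining $W_v(0,T)$ therefore has expectation at most $\mathbb EA_m\le T\psi/(1-\psi)$. Take $h=2^{-j}T$ and let $j\to\infty$. Right continuity of the paths and monotone convergence give $F_T(v)\le\psi/(1-\psi)$. □

**Remark 1.** For one line without upward jumps, equality holds in Proposition 2.2. This is the classical formula for the loss rate of a finite dam; see [1] for loss rates of Lévy processes. We shall not use it.

**Remark 2.** Let $\nu$ be the Lévy measure of $-Y$. Partitions which isolate the jumps give
$$F(v)\ge\int\max_k\frac{(z_k-v_k)^+}{\mu_k}\,\nu(dz)=\int_0^\infty\nu\{z:\ z\not\le v+t\mu\}\,dt.$$
The last integral is the single-big-jump approximation of $\psi(v)$, studied in [18] under multivariate subexponentiality. Whenever $\psi(v)\to0$ and this approximation is asymptotically exact, Proposition 2.2 shows that $F(v)/\psi(v)\to1$.

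## 3. Minimization by a stochastic algorithm

In this section $d\ge3$ and
$$Y_t=ct-\sum_{j:\,t_j\le t}Z_j,\tag{3.1}$$
where $c\in\mathbb R_+^d$ and $(t_j)$ is a Poisson process of rate $\lambda$. The $Z_j$ are i.i.d. integrable vectors of $\mathbb R^d$, independent of $(t_j)$. Let $\mu_*=\min_k\mu_k$.

### 3.1. Exact subgradient

Suppose that $[0,T]$ contains $m$ jumps. Between jumps $Y$ is nondecreasing. So $W_v(0,T)$ is a maximum over families of disjoint runs of consecutive jumps, each run being assigned to one line.

Start from $t_0=0$, $M_0=0$, $P^k_0=-\infty$, and compute
$$P^k_j=\frac{Z^k_j}{\mu_k}+\max\Big(P^k_{j-1}-\frac{c_k(t_j-t_{j-1})}{\mu_k},\ M_{j-1}-\frac{v_k}{\mu_k}\Big),\qquad M_j=\max\big(M_{j-1},\max_kP^k_j\big).$$
Here $P^k_j$ is the best value of a family whose last run is assigned to line $k$ and ends with jump $j$. Hence $W_v(0,T)=M_m$, at a cost of $O(dm)$ operations.

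If the optimal family assigns $n_k$ runs to line $k$, then $(-n_k/\mu_k)_k$ is a subgradient of $v\mapsto W_v(0,T)$. Its sup norm is at most $m/\mu_*$. No finite differences are needed.

### 3.2. The mirror algorithm

We use the entropic scheme of [3, 10], with a growing simulation horizon. Put
$$T_i=\frac{\sqrt i}{\lambda},\qquad\beta_i=\frac\lambda{\mu_*}\sqrt{\frac{i+1}{\log d}}.$$

**Algorithm 1**

*Initialization:* $\zeta_0=0$ and $\chi_0=(u/d,\dots,u/d)$.

*Update:* for $i=1,\dots,N$, simulate a new path on $[0,T_i]$. Compute the subgradient $\Gamma_i$ of $v\mapsto W_v(0,T_i)/T_i$ at $\chi_{i-1}$, and set
$$\zeta_i=\zeta_{i-1}-\Gamma_i,\qquad\chi^k_i=u\,\frac{e^{\zeta^k_i/\beta_i}}{\sum_je^{\zeta^j_i/\beta_i}}.$$

*Output:* $S_N=\frac1N\sum_{i=1}^N\chi_{i-1}$.

**Proposition 3.1.** *In the model (3.1), $F(S_N)\to\min_{\mathcal U_u}F$ almost surely, and*
$$\mathbb EF(S_N)-\min_{\mathcal U_u}F\le\frac{6\lambda u}{\mu_*}\sqrt{\frac{\log d}N}.$$

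*Proof.* By Section 3.1, $F$ is finite and Lipschitz. Let $\hat v$ be a minimizer.

The function $\Phi_\beta(\zeta)=\beta\log(d^{-1}\sum_ke^{\zeta^k/\beta})$ is nonincreasing in $\beta$, and its Hessian form is at most $\|\cdot\|_\infty^2/\beta$. Since $\chi_i=u\nabla\Phi_{\beta_i}(\zeta_i)$,
$$u\Phi_{\beta_i}(\zeta_i)-u\Phi_{\beta_{i-1}}(\zeta_{i-1})\le-\langle\Gamma_i,\chi_{i-1}\rangle+\frac{u\|\Gamma_i\|_\infty^2}{2\beta_{i-1}}.$$
We sum over $i$ and use $u\Phi_{\beta_N}(\zeta_N)\ge\langle\zeta_N,\hat v\rangle-u\beta_N\log d$. The conditional mean $\bar\Gamma_i$ of $\Gamma_i$ given the past is a subgradient of $F_{T_i}$ at $\chi_{i-1}$. With (2.1) and convexity, we obtain
$$N\big(F(S_N)-F(\hat v)\big)\le u\beta_N\log d+\sum_{i=1}^N\Big(\frac{u\|\Gamma_i\|_\infty^2}{2\beta_{i-1}}+\frac u{\mu_*T_i}+\langle\bar\Gamma_i-\Gamma_i,\chi_{i-1}-\hat v\rangle\Big).$$
The number of jumps in step $i$ is Poisson with mean $\sqrt i$, so $\mathbb E\|\Gamma_i\|_\infty^2\le2(\lambda/\mu_*)^2$. Taking expectations gives the stated rate.

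The scalar products are martingale differences with bounded variances, so their sum is almost surely $o(N)$. Also $\sum_ii^{-3/2}\|\Gamma_i\|_\infty^2<\infty$ almost surely. Kronecker's lemma then shows that the whole right side is $o(N)$. □

The expected cost of $N$ steps is $O(dN^{3/2})$ operations, in addition to $O(N^{3/2})$ draws of a claim vector.

## 4. Comparison with the ruin probability

**Assumption 2.** There is $b\in\mathbb R^d_+$ such that every jump of $Y^k$ is at most $b_k$.

The case $b=0$ is that of processes without upward jumps. We can now state the main theorem.

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Let $d\ge3$, let Assumptions 1 and 2 hold, and let $v\in\mathbb R_+^d$.*

*(i) If $b=0$, then $\psi(v)\le K_dF(v)$, where $K_d=C\dfrac{\log d}{\log\log d}$.*

*(ii) For any $b$, $\psi(v+b)\le C(\log d)F(v)$.*

The proof views $\psi$ as the fraction of time during which some drawdown exceeds the corresponding capital. Times which closely follow a payment of support are controlled by a maximal inequality. At the other times, the falling line has usually had many favourable periods during its fall. Reordering these periods would produce a much deeper fall, and such falls contribute to $F$.

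We need three lemmas. The first concerns a single line. Its part (a) is an inequality of Feige's type [6], proved by the fourth moment method as in [9]. Let $\mathbb D=\{2^j:j\in\mathbb Z\}$.

**Lemma 4.2.** *Let $\xi$ be a real Lévy process with $\mathbb E\xi_1=-1$ and with jumps at least $-\beta$, where $\beta\ge0$.*

*(a) If $\ell>0$ and $\ell\ge2\beta$, then $\mathbb P(\xi_\ell\le-\ell/2)\ge1/44$.*

*(b) If $y>0$ and $y\ge\beta$, then $\int_0^\infty\mathbb P(a<\xi_t\le a+y)\,dt\le2y$ for every real $a$.*

*(c) $\sum_{x\in\mathbb D,\,x\ge\beta}\mathbb P(\inf_{t\le4x}\xi_t\ge-x)\le8$.*

*Proof.* (a) The variable $X=\xi_\ell+\ell$ is centred and infinitely divisible. We split its Lévy measure as $\nu=\nu_1+\nu_2$. If $\nu(0,\infty)\le1$, let $\nu_2$ be the restriction of $\nu$ to $(0,\infty)$ and put $z=0$. Otherwise choose $z>0$ and $\nu_2$ of mass one, carried by $[z,\infty)$, so that $\nu_1$ is carried by $[-\beta,z]$.

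Write $X=X_1+X_2$ with independent centred terms, where $X_2$ is compensated compound Poisson with Lévy measure $\nu_2$. With probability at least $1/e$ it has no jump, and then $X_2\le-z$.

Let $m=\max(z,\beta)$ and $s^2=\operatorname{Var}X_1$. If $s\le m$, Cantelli's inequality gives $\mathbb P(X_1\le m)\ge1/2$. If $s>m$, then $\mathbb EX_1^4\le3s^4+m^2s^2\le4s^4$. The Cauchy–Schwarz and Hölder inequalities give
$$\mathbb P(X_1\le0)\ge\frac{(\mathbb E|X_1|)^2}{4s^2}\ge\frac{s^4}{4\,\mathbb EX_1^4}\ge\frac1{16}.$$
In both cases $X\le m-z\le\beta\le\ell/2$ with probability at least $1/(16e)>1/44$.

(b) Put $\tau_0=0$ and $\tau_{i+1}=\inf\{t>\tau_i:\xi_t-\xi_{\tau_i}<-y\}$. Optional stopping gives $\mathbb E(\tau_1\wedge t)=-\mathbb E\xi_{\tau_1\wedge t}\le y+\beta$, so $\mathbb E\tau_1\le2y$. The gaps $\tau_{i+1}-\tau_i$ are positive and i.i.d.

Let $\rho$ be the expected occupation measure of $\xi$ before $\tau_1$, and let $I=(a,a+y]$. The integral equals $\mathbb E\sum_i\rho(I-\xi_{\tau_i})$. The sets $I-\xi_{\tau_i}$ are disjoint, so the sum is at most $\rho(\mathbb R)\le2y$.

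(c) Fix $y\in\mathbb D$ with $y\ge\beta$. Keep the times $\tau_i$ and put $\vartheta=\tau_1/y$, so that $\mathbb E\vartheta\le2$. For $x=2^jy$ with $j\ge0$, the event in (c) implies $\tau_{2^j}\ge4x$. Truncating the gaps at $x$ and applying Chebyshev's inequality bounds its probability by
$$2^j\,\mathbb P(\vartheta>2^j)+2^{-j}\,\mathbb E(\vartheta^2;\vartheta\le2^j).$$
The sum over $j\ge0$ is at most $2\mathbb E\vartheta+2\mathbb E\vartheta\le8$. Since $y$ is arbitrary, (c) follows. □

The second lemma is the reordering argument. It treats all the lines together, and its bound does not involve $d$.

Fix integers $n,J$ with $1\le J\le n/176$, and positive numbers $x,\ell$ with $J\ell=8x$. Let $a\in\mathbb R^d$ and let $(\Delta_r,\omega_r)_{1\le r\le3n}$ be i.i.d. pairs in $\mathbb R^d\times\mathbb R_+$. Put
$$m^k_i=a_k+\Delta^k_1+\dots+\Delta^k_i,\qquad m_i=\max_km^k_i.$$

**Definition 1.** An integer $i$ with $2n\le i<3n$ is a *trial* if $\omega_1+\dots+\omega_i\le x$ and there is a line $k$ such that

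- $m^k_i>0$;
- at least $n/88$ of $\Delta^k_1,\dots,\Delta^k_i$ are at most $-\ell/2$.

Let $\mathcal N$ be the number of trials $i$ such that $m_r\le4x$ for all $r\le i$. Let $H$ be the event that $m_r>4x$ and $\omega_1+\dots+\omega_r\le x$ for some $1\le r<3n$.

**Lemma 4.3.** *With $p=528^{-J}$, we have $\mathbb E\mathcal N\le4Jp^{-2}(\log n)\,\mathbb P(H)$.*

*Proof.* Let $\mathcal S_i$ be the σ-field of events invariant under permutations of the first $i$ pairs. It decreases as $i$ increases, and it contains the event that $i$ is a trial. Say that a trial $i$ *succeeds* if $m_{i-J}>4x$. Its outcome is $\mathcal S_{i-J}$-measurable, and a success implies $H$.

Given $\mathcal S_i$, the first $i$ pairs are in uniformly random order. If $i$ is a trial, take the smallest line $k$ in Definition 1. The conditional probability that $\Delta^k_{i-J+1},\dots,\Delta^k_i$ are all at most $-\ell/2$ is at least
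$$\Big(\frac{n/88-J}{3n}\Big)^J\ge p.$$
In that case $m^k_{i-J}>J\ell/2=4x$. So, given $\mathcal S_i$, a trial $i$ succeeds with probability at least $p$.

Let $\Theta$ be the event that there is a trial. The event that $i$ is the largest trial belongs to $\mathcal S_i$. Hence
$$\mathbb P(H)\ge p\,\mathbb P(\Theta).\tag{4.1}$$

Now fix $i$. If it is a trial, put $i_1=i$, and let $i_{j+1}$ be the largest trial not exceeding $i_j-J$. These are stopping times for the reversed filtration, and the outcome of $i_j$ is known at $i_{j+1}$. Thus $i_1,\dots,i_q$ all exist and all fail with probability at most $(1-p)^q\,\mathbb P(\Theta)$.

If $\mathcal N\ge qJ$, this event occurs when $i$ is the largest trial counted by $\mathcal N$. Summing over the $n$ possible values of $i$ gives
$$\mathbb P(\mathcal N\ge qJ)\le n(1-p)^q\,\mathbb P(\Theta).$$
Take $q=\lceil2p^{-1}\log n\rceil$. Since $\mathcal N\le n\mathbf 1_\Theta$,
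$$\mathbb E\mathcal N\le(qJ+1)\,\mathbb P(\Theta)\le4Jp^{-1}(\log n)\,\mathbb P(\Theta).$$
We conclude with (4.1). □

The third lemma allows us to add up contributions of different sizes. From now on $v$ is fixed and omitted from the notation. Let $W^y$ be defined like $W$, with $\min(w,y)$ in place of $w$. It is nondecreasing in $y$ and lies between $0$ and $W$. For $I=[s,t]$ we write $w(I)$ and $W^y(I)$.

**Lemma 4.4.** *Let $W(0,S)<\infty$ and $0<y\le x$. Let $I_1,\dots,I_m$ be disjoint closed subintervals of $[0,S]$ with $w(I_j)\ge4x$ and $W^y(I_j)+2y\le3x$. Then*
$$mx\le W^{4x}(0,S)-W^y(0,S).$$

*Proof.* Take a partition of $[0,S]$ and give its intervals the weights $\min(w,y)$. An interval of the partition which overlaps $I_j$ either lies in $I_j$ or has an endpoint of $I_j$ in its interior. Such intervals have total weight at most $W^y(I_j)+2y\le3x$.

Remove them for every $j$, add the $I_j$ with weight $4x$ each, and complete the family to a partition. The total weight has grown by at least $mx$, and it is at most $W^{4x}(0,S)$. Taking the supremum over the initial partition gives the result. □

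*Proof of Theorem 4.1.* We normalize $\mu_k=1$, dividing $v_k$ and $b_k$ accordingly. Set $n=\lceil352\log d\rceil$ and let $J$ be an integer with $1\le J\le\lceil(\log n)/26\rceil$. Then
$$J\le n/176,\qquad de^{-n/352}\le1,\qquad p^{-2}=528^{2J}\le528^2\sqrt n.\tag{4.2}$$
We shall bound $\psi(v+Jb)$, and we may assume that $F=F(v)$ is finite.

Let $V(t)=W(0,t)$, with $V=0$ at negative times. This process is adapted and nondecreasing. By (2.1) and (2.2), for $0\le s\le t$,
$$\mathbb EV(t)\le Ft,\qquad L^k_t-L^k_s-v_k\le W(s,t)\le V(t)-V(s).\tag{4.3}$$

Fix $T>0$. Let $\mathcal E$ be the set of $t\in[0,T]$ such that $L^k_t-L^k_s>v_k+Jb_k$ for some $k$ and some $s\in[0,t]$. By time reversal, $\mathbb P(t\in\mathcal E)$ is the probability of ruin before time $t$ with capital $v+Jb$. Writing $|\cdot|$ for Lebesgue measure, we get
$$\psi(v+Jb)=\lim_{T\to\infty}\frac{\mathbb E|\mathcal E|}T.\tag{4.4}$$
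To each $x\in\mathbb D$ we attach the lengths
$$\ell=\ell_x=\frac{8x}J,\qquad R=R_x=3n\ell.$$

*Step 1: attaching a scale to each time.* Let $B$ be the set of $t\in[0,T]$ such that $V(t)-V(t-R_x)>x/4$ for some $x\in\mathbb D$. Note that $x/4=R_xJ/(96n)$. The weak Hardy–Littlewood inequality, applied to the Stieltjes measure of $V(\cdot\wedge T)$, gives $|B|\le576(n/J)V(T)$. Thus
$$\mathbb E|B|\le576\,\frac nJ\,FT.\tag{4.5}$$

Let $t\in\mathcal E\setminus B$, with $k$ and $s$ as in the definition of $\mathcal E$. By (4.3), $V(t)-V(s)>Jb_k$. Choose $x\in\mathbb D$ with $x/2<V(t)-V(s)\le x$. Then $x\ge Jb_k$. Since $t\notin B$, we also have
$$L^k_t-L^k_s>v_k,\qquad V(t)-V(s)\le x,\qquad V(t-R)-V(s)>\frac x4.\tag{4.6}$$
The last inequality forces $s<t-R$.

Call $t\le T$ an *$(x,k)$-time* if $x\ge Jb_k$ and (4.6) holds for some $s\ge0$. Divide $[t-2n\ell,t-n\ell]$ into $n$ intervals of length $\ell$. Call the $(x,k)$-time *regular* if the increment of $L^k$ is at most $-\ell/2$ on at least $n/88$ of them, and *irregular* otherwise.

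*Step 2: irregular times.* Fix $k$ and $x\ge Jb_k$. At an $(x,k)$-time $t$, (4.3) and (4.6) give $L^k_{t-r}-L^k_s-v_k\le x$ for $0\le r\le R$. Therefore
$$L^k_t-L^k_{t-r}\ge-x\qquad(0\le r\le4x).\tag{4.7}$$
For $t\ge R$, let $A_t$ be the event that (4.7) holds and that fewer than $n/88$ of the $n$ increments above are at most $-\ell/2$. It depends only on the increments of $L^k$ in $[t-R,t]$.

The two conditions defining $A_t$ are independent, because $4x\le n\ell$. Since $\ell\ge2b_k$, Lemma 4.2(a), Chernoff's bound and time reversal give
$$\mathbb P(A_t)\le\alpha_{x,k}:=e^{-n/352}\,\mathbb P\Big(\inf_{r\le4x}L^k_r\ge-x\Big).$$

For $j\ge1$, define the stopping time $\sigma_j=\inf\{r:V(r)>jx/4\}$. When it is finite, put
$$z_j=\sup\Big\{L^k_{\sigma_j}-L^k_r-v_k:\ 0\le r\le\sigma_j,\ V(r)\ge\frac{jx}4-x\Big\},$$
with $\sup\emptyset=-\infty$. This quantity is known at time $\sigma_j$.

Given (4.6), there is $j\ge1$ with $V(s)<jx/4<V(t-R)$. Then $s\le\sigma_j\le t-R$, and $r=s$ is allowed in the supremum. Moreover, every allowed $r$ satisfies $L^k_t-L^k_r-v_k\le V(t)-V(r)\le2x$. So at every irregular $(x,k)$-time $t$ there is $j$ such that
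$$t\ge\sigma_j+R,\qquad0<z_j+L^k_t-L^k_{\sigma_j}\le2x,\qquad A_t\text{ holds}.\tag{4.8}$$

Condition on the past at $\sigma_j$ and write $t=\sigma_j+r+R$. The increment $L^k_t-L^k_{\sigma_j}$ is the sum of a copy of $L^k_r$ and of $D=L^k_t-L^k_{t-R}$. The pair $(D,\mathbf 1_{A_t})$ is independent of the first term, and its law does not depend on $r$. Integrate over $r\ge0$ and apply Lemma 4.2(b) with $y=2x$. The expected measure of the set of times satisfying (4.8) is then at most $4x\alpha_{x,k}$.

There are at most $4V(T)/x$ indices $j$ with $\sigma_j<T$. Summing over $j$, $x$ and $k$, and using Lemma 4.2(c) and (4.2), we find
$$\mathbb E|\{\text{irregular times}\}|\le16FT\sum_k\ \sum_{x\in\mathbb D,\,x\ge Jb_k}\alpha_{x,k}\le128\,FT.\tag{4.9}$$

*Step 3: regular times are trials.* Fix $x$. We may suppose $R\le T$, since otherwise there is no $(x,k)$-time. For $\theta\in[0,\ell)$, let
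$$G_\theta=\{\theta,\ \theta+n\ell,\ \theta+2n\ell,\dots\}\cap[0,T].$$
For $g\in G_\theta$, we use Definition 1 with
$$a_k=\sup\{L^k_g-L^k_s-v_k:\ 0\le s\le g,\ V(g)-V(s)\le x\},$$
$$\Delta_r=L_{g+r\ell}-L_{g+(r-1)\ell},\qquad\omega_r=W\big(g+(r-1)\ell,\ g+r\ell\big).$$
Denote the resulting count and event by $\mathcal N_g$ and $H_g$. The pairs $(\Delta_r,\omega_r)$ are i.i.d. and independent of $a$, so Lemma 4.3 applies conditionally on $a$.

Let $t$ be a regular $(x,k)$-time, for any $k$, with $t\equiv\theta$ modulo $\ell$. Since $t>R$, we can write $t=g+i\ell$ with $g\in G_\theta$ and $2n\le i<3n$.

The time $s$ in (4.6) precedes $g$ and is allowed in the definition of $a_k$. Hence $m^k_i>0$. Also $\omega_1+\dots+\omega_i\le V(t)-V(g)\le x$. Regularity now shows that $i$ is a trial. Finally, (4.3) gives $m_r\le x+V(t)-V(g)\le2x$ for $r\le i$, so $i$ is counted by $\mathcal N_g$.

Let $\mathcal R_x$ be the set of regular times of scale $x$, for all the lines together. We have shown that
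$$\mathbb E|\mathcal R_x|\le\int_0^\ell\sum_{g\in G_\theta}\mathbb E\mathcal N_g\,d\theta\le4Jp^{-2}(\log n)\int_0^\ell\mathbb E\,\#\{g\in G_\theta:H_g\text{ holds}\}\,d\theta.\tag{4.10}$$

*Step 4: counting the events $H_g$.* Put $\kappa=\lceil\log_2(3n+2)\rceil$ and $y=2^{-\kappa}x$. On $H_g$ there is an interval $I_g=[s_g,t_g]\subset[0,2T]$, with $s_g\le g$ and $t_g=g+r\ell$ for some $1\le r<3n$, such that
$$w(I_g)>4x,\qquad V(g)-V(s_g)\le x,\qquad\omega_1+\dots+\omega_r\le x.$$
In a partition of $I_g$, at most $3n$ intervals have one of the points $g,g+\ell,\dots$ in their interior. Each of the others lies in $[s_g,g]$ or between two consecutive such points. Therefore
$$W^y(I_g)+2y\le2x+(3n+2)y\le3x.$$

Let $g_1<g_2<\cdots$ be the points of $G_\theta$ at which $H_g$ holds. We have $t_{g_j}<g_j+R\le g_{j+3}$. By (4.3),
$$V(g_{j+3})-V(g_j)\ge V(t_{g_j})-V(g_j)>3x,$$
which forces $s_{g_{j+3}}>g_j$. It follows that $t_{g_j}<g_{j+3}<s_{g_{j+6}}$. So the intervals $I_{g_1},I_{g_7},I_{g_{13}},\dots$ are disjoint, and Lemma 4.4 gives
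$$x\,\#\{g\in G_\theta:H_g\text{ holds}\}\le6\big(W^{4x}(0,2T)-W^{2^{-\kappa}x}(0,2T)\big).$$

Insert this in (4.10) and use $J\ell=8x$. When we sum over $x\in\mathbb D$, the differences telescope to at most $(\kappa+2)V(2T)$. Hence
$$\sum_{x\in\mathbb D}\mathbb E|\mathcal R_x|\le384\,(\kappa+2)\,p^{-2}(\log n)\,FT.\tag{4.11}$$

*Conclusion.* From (4.4), (4.5), (4.9) and (4.11),
$$\psi(v+Jb)\le\Big(576\,\frac nJ+128+384\,(\kappa+2)\,p^{-2}\log n\Big)F(v).$$
By (4.2), the last term in the bracket is $O(\sqrt n\log^2n)$. For $J=\lceil(\log n)/26\rceil$ the bracket is $O(n/\log n)$, which proves (i). For $J=1$ it is $O(n)$, which proves (ii). □

## 5. Application to capital allocation and examples

### 5.1. Guarantees for the allocation

Let $\psi^\star=\inf_{\mathcal U_u}\psi$.

**Corollary 5.1.** *Let $d\ge3$, let Assumption 1 hold, and suppose that $Y$ has no upward jumps.*

*(i) Every minimizer $\hat v$ of $F$ on $\mathcal U_u$ satisfies $\psi(\hat v)\le(K_d+1)\psi^\star$.*

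*(ii) For every $\alpha$, the convex hull of $\{v\in\mathbb R_+^d:\psi(v)\le\alpha\}$ is contained in $\{v:\psi(v)\le(K_d+1)\alpha\}$.*

*(iii) In the model (3.1) with nonnegative claims, Algorithm 1 satisfies $\limsup_N\psi(S_N)\le(K_d+1)\psi^\star$ almost surely, and*
$$\mathbb E\psi(S_N)\le(K_d+1)\psi^\star+\frac{6K_d\lambda u}{\mu_*}\sqrt{\frac{\log d}N}.$$

*Proof.* Let $\widetilde F=F/(1+F)$, with value $1$ where $F=\infty$. This function is quasi-convex and has the same minimizers as $F$. Proposition 2.2 and Theorem 4.1 give
$$\widetilde F\le\psi\le\min(1,K_dF)\le(K_d+1)\widetilde F.\tag{5.1}$$
This proves (i) and (ii). It also gives $\psi(S_N)\le(K_d+1)\psi^\star+K_d\big(F(S_N)-F(\hat v)\big)$, so (iii) follows from Proposition 3.1. □

**Remark 3.** Consider the discrete-time example of [3], with gains $X_i=c-Z_i$ per period. Suppose that the loss vectors $Z_i\ge0$ are i.i.d., with $\mathbb EZ^k_1<c_k$ for every $k$. Placing the periods at the times of a Poisson process leaves the ultimate ruin probability unchanged. It gives a model of the form (3.1), with zero drift and jumps $X_i$, which satisfies Assumption 2 with $b=c$. By Theorem 4.1(ii), a minimizer $\hat v$ of its indicator satisfies
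$$\psi(\hat v+c)\le(1+C\log d)\,\psi^\star.$$

### 5.2. A model with common shocks

We now show that (5.1) cannot be improved in order, whichever quasi-convex function is used.

**Theorem 5.2.** *There is $c_0>0$ with the following property. For every sufficiently large $d$ and every $\alpha>0$, there are a model (3.1) with nonnegative claims and allocations $v^1,\dots,v^m$ of the same total capital such that $0<\psi(v^j)\le\alpha$ for all $j$ and*
$$\psi\Big(\frac1m\sum_{j=1}^mv^j\Big)\ge c_0\,\frac{\log d}{\log\log d}\,\max_j\psi(v^j).$$
*In this model, a quasi-convex function $\Phi$ can satisfy $\Phi\le\psi\le K\Phi$ only if $K\ge c_0\log d/\log\log d$.*

*Proof.* Put $D=\lceil\sqrt d\rceil$, $a=\log D$ and $m=\lfloor a/\log a\rfloor$. For large $d$ we have $a\ge9$, $m\log m\le a$ and $mD\le d$. We use $m$ independent groups of $D$ lines. The other lines receive premiums and have no claims and no capital.

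*The model.* Within a group, the net loss of line $k$ is $\xi^k_t+x\Pi_t$. The $\xi^k$ are independent net loss processes with claim rate $1$, standard exponential claims and premium rate $2$. The common shocks $\Pi$ form an independent Poisson process of rate $\varepsilon=x^{-3}$, and $x$ will tend to infinity. We recall that, for $\theta<1$ and $y\ge0$,
$$\Lambda(\theta):=\log\mathbb Ee^{\theta\xi^k_1}=\frac{\theta(2\theta-1)}{1-\theta},\qquad\mathbb P\Big(\sup_t\xi^k_t>y\Big)=\frac12e^{-y/2}.$$
Let $U_y=\sup\{t:\max_{k\le D}\xi^k_t>y\}$, with $\sup\emptyset=0$, and let $f(y)=\mathbb EU_y$. For $0<\theta<1/2$, the exponential martingale gives
$$\mathbb P(U_y>t)\le De^{-\theta y+t\Lambda(\theta)}.\tag{5.2}$$
In particular $f$ is finite.

*Ruin of one group.* Give each line of the group the capital $x+y$. We claim that the ruin probability of the group is $\varepsilon f(y)+o(\varepsilon)$ as $x\to\infty$.

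Let $\tau_1<\tau_2<\cdots$ be the shock times. Ruin occurs if $\tau_1<U_y$, and this event has probability $\varepsilon f(y)+o(\varepsilon)$. For the converse we discard two events.

- The first is that $\xi^k_t+t/2>x$ for some $k$ and $t$. Its probability is at most $De^{-x/3}$, since $\Lambda(1/3)=-1/6$.
- The second is that $\tau_i<2ix$ for some $i\ge2$. Its probability is at most $\sum_{i\ge2}(2i\varepsilon x)^i/i!=O(x^{-4})$.

Both probabilities are $o(\varepsilon)$. Outside these events, ruin at time $t$ requires $x\Pi_t>t/2$, and therefore $\Pi_t=1$. Then $\tau_1\le t\le U_y$, which proves the claim.

*Three estimates of $f$.* Put $h=2(a+\log m)$. Inequality (5.2) with $\theta=1/4$ gives
$$f(0)\le6(a+1)\le7a.$$
With $\theta=(1-1/a)/2$, we have $\Lambda(\theta)\le-1/(3a)$ and $De^{-\theta h}\le e^2/m$. Hence
$$f(h)\le23a/m.$$
Next, each $\xi^k$ exceeds $2a$ with probability $1/(2D)$. Since $\Lambda(2/3)=2/3$, it does so before time $a/4$ with probability at most $e^{-7a/6}\le1/(4D)$. By independence, $\mathbb P(U_{2a}\ge a/4)\ge1-e^{-1/4}\ge1/5$. Hence
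$$f(2a)\ge a/20.$$

*The allocations.* Let $v^j$ give $x$ to each line of group $j$, and $x+h$ to each line of the other groups. Then
$$\psi(v^j)=\varepsilon\big(f(0)+(m-1)f(h)\big)+o(\varepsilon)\le30a\varepsilon+o(\varepsilon).$$
Their mean $\bar v$ gives $x+h(1-1/m)$ to each line of each group. This is at most $x+2a$, because $m\log m\le a$. The groups are independent, so
$$\psi(\bar v)\ge\frac{ma}{20}\,\varepsilon+o(\varepsilon).$$
For large $x$, the ratio is at least $m/700$ and $\psi(v^j)\le\alpha$. The last assertion follows from $\psi(\bar v)\le K\Phi(\bar v)\le K\max_j\psi(v^j)$. □

**Remark 4.** Remove the lines without claims from this example. Its symmetries then act transitively on the lines. Any deterministic allocation rule which does not depend on the numbering of the lines must therefore return $\bar v$. So, for infinitely many $d$, no such rule improves on the order of Corollary 5.1(i), whether or not it comes from a convex indicator.

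### 5.3. Finite horizon and upward jumps

Two examples show that the restrictions in Theorem 4.1 are needed. In both, the $d$ lines are independent. The allocation $v^j$ gives $0$ to line $j$ and $d$ to every other line, so the mean $\bar v$ gives $d-1$ to each line.

First, let each line have premium rate $1$ and claims of size $d$ at rate $\varepsilon$. As $\varepsilon\to0$, the probability of ruin before time $1$ is $\varepsilon+o(\varepsilon)$ at $v^j$ and $d\varepsilon+o(\varepsilon)$ at $\bar v$. With a finite horizon, no factor smaller than $d$ can therefore be guaranteed for approximation by a quasi-convex function.

Second, let each line gain $d$ per period with probability $1-\varepsilon$ and lose $d$ otherwise. The ultimate ruin probabilities are again $\varepsilon+o(\varepsilon)$ at $v^j$ and $d\varepsilon+o(\varepsilon)$ at $\bar v$. Propositions 2.1 and 2.2 give $F(\bar v)\le\varepsilon+o(\varepsilon)$. So the shift $b$ cannot be removed from Theorem 4.1(ii).

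Our proof uses the independence and stationarity of the increments throughout. We do not know whether a similar comparison holds for Markov-modulated gains, nor how small $C$ can be taken.
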